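# Optimal Transfer in Causally Abstracted Bandits with Arbitrarily Many Base Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causally abstracted multi-armed bandit (CAMAB) links a fine-grained decision problem to a coarse one, so that data from the first can be reused in the second. The existing confidence bound for this transfer uses one base action per abstract action, requires non-adaptive data, and has no accompanying regret guarantee. Sharper results on bandit transfer treat a fixed number of sources. We study abstractions that merge arbitrarily many base actions, each perhaps sampled only a few times by an unknown adaptive agent. We construct confidence sets whose calibration depends on neither the number of base actions nor the amount of base data, and an algorithm based on them. For binary rewards, it attains the optimal leading constant of the regret for every base agent, at all but countably many values of the assumed error bound. The same holds on any finite reward domain under conditions on the base agent, and we prove that some condition is necessary once there are three reward values.

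## 1 Introduction

In a *multi-armed bandit* (MAB), an agent must learn the value of its actions while it is being judged on their rewards. A *causal MAB* (CMAB) takes these actions to be interventions on a causal model (Lattimore et al., 2016). Since one system can be modelled at several resolutions, Zennaro et al. (2024) introduced the CAMAB, a pair of CMABs connected by a causal abstraction.

Their main positive result (Sec. 5.3 of that paper) estimates the mean of an abstract action from $n$ non-adaptive samples of a single base action. With probability $1-\delta$, the error is at most
$$\sqrt{2\log(2/\delta)/n}+\text{interpolation error}+\text{abstraction error}.\tag{1}$$
They use this bound in an algorithm, TExp, whose regret they leave open. The sharpest related guarantees are those of Prevost et al. (2025, 2026), which concern one source arm, or a fixed number of them, per target arm.

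An abstraction, however, usually merges many actions. An advertiser may have tried thousands of variants of a campaign, each a handful of times, and now wish to choose among a few campaigns. No single variant is measured well, and averaging over variants discards their spread. The spread is informative, because *every* variant must lie close to its campaign. We determine how much of this information can be transferred.

**Contributions.** We formulate the problem for base models of unrestricted size (Sec. 3). We define a measure of evidence, and prove that its confidence sets are valid under adaptive sampling and optimal to first order (Sec. 4). Our main result is a regret bound with a matching lower bound (Sec. 5.1). We evaluate it under uniform exploration, where neither pooling the sources nor adding their divergences gives the right answer (Sec. 5.2). Finally, we show that optimality for every base agent is possible only with binary rewards (Sec. 5.3). All proofs are in App. A.

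## 2 Background

**Causal MABs.** As in Zennaro et al. (2024), variables have finite domains. Base rewards lie in a set $\mathcal Y$ of size $d$. Abstract rewards lie in $\mathcal Y'\subset[0,1]$, with $|\mathcal Y'|\ge2$. Base action $a$ has reward law $P_a$. Abstract action $i\in\{1,\dots,K\}$ has reward law $Q_i$ and mean $\mu_i=\mu(Q_i)$. We set $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and assume $\mu^*<\max\mathcal Y'$. If action $i$ is played $N_i$ times in $T$ rounds, the regret is $R(T)=\sum_i\Delta_i\mathbb E N_i$. We write $L=\log T$.

**Causal abstraction.** An abstraction provides a surjection $\alpha:\mathcal Y\to\mathcal Y'$ and a surjection from base actions to abstract actions. The preimage of $i$ is its *fibre* $F_i$, of size $m_i$. The interventional consistency (IC) error is $\max_i\max_{a\in F_i}W_2(\alpha_\#P_a,Q_i)$, where $W_2$ is the Wasserstein 2-distance. The learner knows both maps and a bound $e$ on this error, so that
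$$P_a\in B_e(Q_i)\ \text{ for all }a\in F_i,\qquad B_e(Q)=\{P:W_2(\alpha_\#P,Q)\le e\}.$$
Each $B_e(Q)$ is nonempty, compact and convex. We impose no other relation among the laws, since any such collection is realised by a pair of treatment–outcome models. For rewards in $\{0,1\}$ with $\alpha$ the identity, we identify laws with their means. The constraint is then $|p_a-\mu_i|\le\eta$, where $\eta=e^2$.

## 3 CAMABs with many base actions

A *base agent* samples base actions by an arbitrary adaptive, randomised rule, within a finite budget. The learner receives the resulting *log* of actions and rewards, and then plays the abstract CMAB. Let $n_a$ be the number of logged samples of $a$.

Before logging, the labels within each fibre are shuffled uniformly at random. This changes nothing for an agent that treats labels symmetrically, such as UCB with random tie-breaking. Our upper bounds hold for every base model. For lower bounds we need a notion of instance that remains meaningful as the fibres grow.

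**Definition 3.1 (Population model).** A *population* is a probability measure on base reward laws, and $\mathcal P(B)$ is the set of populations supported in $B$. In the population model, the laws $P_a$, $a\in F_i$, are drawn independently from an unknown $G_i\in\mathcal P(B_e(Q_i))$. The $G_i$ and $Q_i$ are fixed, while fibre sizes, base agent and budget may depend arbitrarily on $T$.

**Definition 3.2 (Regular fibre).** A fibre is *regular* if at least one of the following holds:

- **(R1)** $d=2$.
- **(R2)** $O(\log T)$ of its actions are sampled.
- **(R3)** All its actions are sampled exactly $n$ times, for a fixed $n$, or all are sampled at least $n_T$ times, where $n_T\to\infty$.

With binary rewards, every fibre is therefore regular. We abbreviate "with probability tending to one as $T\to\infty$" to "w.h.p.".

## 4 Measuring evidence in CAMABs

Fix a fibre. The *state* of a base action is the vector $s\in\mathbb N^{\mathcal Y}$ counting its rewards so far, and $|s|=\sum_ys_y$. For a population $H$, let
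$$H[s]=\int\prod_yP(y)^{s_y}\,dH(P),\qquad H_s(y)=\frac{H[s+1_y]}{H[s]},$$
where $1_y$ is a unit vector. Thus $H_s$ predicts the next reward from state $s$. Let $I_B(P)=\min_{P'\in B}\mathrm{KL}(P,P')$.

We pool the first $k$ samples of all actions state by state, and treat later samples action by action.

**Definition 4.1 (Evidence).** Given $\delta\in(0,1)$, let $r=\lceil\log^2(4/\delta)\rceil$. Let $u_s$ be the count vector of the first $r$ rewards observed from state $s$ in the fibre, or of all of them if there are fewer. Put $\hat u_s=u_s/|u_s|$ and
$$\mathrm{Head}_k(B)=\min_{H\in\mathcal P(B)}\sum_{|s|<k}|u_s|\,\mathrm{KL}(\hat u_s,H_s),$$
omitting terms with $u_s=0$ or $H[s]=0$. For $n_a>k$, let $\hat P_a$ be the empirical law of the last $t_a=n_a-k$ rewards of $a$, and put
$$g_a=t_aI_B(\hat P_a)-d\log(t_a+1)-\log k,\qquad \mathrm{Tail}_k(B)=\sum_{a:n_a>k}\Big((g_a)_+-\frac1k\Big).$$
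With $B=B_e(Q)$, the evidence of fibre $i$ against $Q$ is
$$Z_i^e(Q)=\max_{1\le k\le r}\Big(\mathrm{Head}_k(B)+\big(\mathrm{Tail}_k(B)\big)_+-5dk^d\log(r+1)\Big)_+.$$

The evidence is nonincreasing in $e$. It is lower semicontinuous (l.s.c.) in $Q$, because both minimisations have l.s.c. objectives and constraint sets with compact graphs.

**Theorem 4.2 (Validity).** *For every base model with IC error at most $e$, every base agent and every $\delta$,*
$$\mathbb E\min\{\exp Z_i^e(Q_i),\,1/\delta\}\le2.$$
*Hence $\{Q:Z_i^e(Q)<\log(1/\delta)\}$ contains $Q_i$ with probability at least $1-2\delta$.*

Unlike (1), this uses the whole fibre, allows adaptive data and has no interpolation error. Without shuffling, the bound is $2\,m_i!$, since each labelling has probability $1/m_i!$. For a fixed base model, shuffling therefore only affects a constant.

From now on $\delta=1/T$. The next result says that, to first order, no valid procedure excludes more.

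**Theorem 4.3 (Optimality).** *Let fibre $i$ be regular and fix $Q$. Let $C_T$ be any set computed from the log such that $\mathbb P(Q\notin C_T)=O(1/T)$ whenever the population of the fibre is in $\mathcal P(B_e(Q))$. Then, under any population $G_i$, for all $0\le e'<e$ and $\varepsilon>0$,*
$$\mathbb P\big(Q\notin C_T,\ Z_i^{e'}(Q)\le(1-\varepsilon)L\big)\to0.$$

## 5 Transferring information in CAMABs

### 5.1 Transfer of populations

Following Prevost et al. (2025), we add the transferred evidence to a KL-UCB index.

> **Algorithm 1: TPop**
>
> **Input:** the log, the abstraction, the bound $e$, the horizon $T$.
>
> In each round, an action $i$ that has been played $n$ times, with empirical reward law $\hat Q_{i,n}$, has index
> $$U_i=\max\big\{\mu(Q):\ n\,\mathrm{KL}(\hat Q_{i,n},Q)+Z_i^e(Q)\le L+d\log(n+1)\big\}.$$
> The divergence term is $0$ if $n=0$, and $\max\emptyset=-\infty$. Play an action with the largest index.

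For a suboptimal action, define
$$\Psi_i^e=\sup_{Q:\,\mu(Q)\ge\mu^*}\frac{(L-Z_i^e(Q))_+}{\mathrm{KL}(Q_i,Q)}.$$
Pinsker's inequality gives $\Psi_i^e\le L/(2\Delta_i^2)$. Call a policy *uniformly good* if, for each abstract model, its worst regret over base models with IC error at most $e$ is $o(T^c)$ for all $c>0$. Such a policy may know the base agent and may be tuned to particular populations.

**Theorem 5.1 (Optimal regret).** *Let $\Delta_i>0$.*

*(a) For every base model with IC error at most $e$, every base agent, $T\ge2$ and $\varepsilon>0$, TPop satisfies*
$$\mathbb EN_i\le(1+\varepsilon)\,\mathbb E\Psi_i^e+C,$$
*where $C$ depends only on $\varepsilon,d,Q_i,\Delta_i$. In particular, TPop is uniformly good.*

*(b) In the population model, let fibre $i$ be regular. For every uniformly good policy, $0\le e'<e$ and $\varepsilon>0$, w.h.p.*
$$N_i\ge\Psi_i^{e'}-\varepsilon L.$$

The functions $e\mapsto\mathbb E\Psi_i^e/L$ are nondecreasing and uniformly bounded. By Helly's selection theorem, every sequence of horizons has a subsequence on which they converge pointwise to nondecreasing functions $c_i$. These have countably many discontinuities, so the two parts combine as follows.

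**Corollary 5.2.** *In the population model with regular fibres, consider such a subsequence. For all but countably many valid bounds $e$, TPop satisfies*
$$R(T)/\log T\to\sum_{i:\Delta_i>0}\Delta_i\,c_i(e),$$
*and no uniformly good policy has a smaller limit inferior.*

Part (b) also applies to each individual base model of fixed size. Take $G_i$ to be its empirical population, and condition on the event, of constant probability, that the draws reproduce it.

### 5.2 Transfer from uniform exploration

The constant is explicit when all actions of a fibre are sampled equally often. Let $H^{(n)}$ be the law of $n$ rewards from one action drawn from $H$, and set
$$D_n(Q)=\min_{H\in\mathcal P(B_e(Q))}\mathrm{KL}\big(G_i^{(n)},H^{(n)}\big).$$
We use the convention $0\cdot\infty=0$.

**Proposition 5.3 (Uniform exploration).** *In the population model, let $\Delta_i>0$, let each action of $F_i$ be sampled exactly $n$ times, and let $m_i/L\to\kappa\in(0,\infty]$. Then TPop satisfies*
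$$\limsup_{T\to\infty}\frac{\mathbb EN_i}{L}\le\sup_{\mu(Q)\ge\mu^*}\frac{(1-\kappa D_n(Q))_+}{\mathrm{KL}(Q_i,Q)}.$$
*For every uniformly good policy, $\liminf\mathbb EN_i/L$ is at least the same supremum taken over $\mu(Q)>\mu^*$.*

**Corollary 5.4 (A sharp threshold).** *Suppose further that rewards are in $\{0,1\}$, $\kappa=\infty$, $n=2h-1$, and $G_i$ has more than $h$ support points. Let $x_h$ be the smallest zero of the degree-$h$ orthogonal polynomial of $G_i$.*

- *If $\mu^*>x_h+\eta$, TPop has $\mathbb EN_i=o(L)$.*
- *If $\mu^*<x_h+\eta$, every uniformly good policy has $\mathbb EN_i\ge(1-o(1))L/\mathrm{KL}(\mu_i,\mu^*)$, as it would with no log.*

**Example 5.5.** Let $\mu_i=0.5$, $\mu^*=0.7$ and $\eta=0.3$. Let $G_i$ be uniform on $[0.2,0.8]$, with $m_i/L\to\infty$. Then $x_1+\eta=0.8$ and $x_2+\eta=0.8-0.3/\sqrt3\approx0.63$.

With one sample per base action, the log cannot reduce the leading constant, however large it is. Yet the sum of the single-source divergences, $\sum_{a:p_a<0.4}\mathrm{KL}(p_a,0.4)$, is of order $m_i\gg L$. The additive extension of the constant of Prevost et al. (2026) is therefore unattainable.

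With three samples per base action, TPop plays $i$ only $o(\log T)$ times in expectation. Here (1) is vacuous, and the pooled mean gives at best $\mu_i\le0.8$, which does not rule the action out.

### 5.3 Limits of transfer

Regularity cannot simply be dropped from Corollary 5.2, whatever algorithm is used.

**Proposition 5.6 (Three reward values).** *For $d=3$ and $K=2$, there are an abstract model, fibre sizes, base agents and a family of populations with the following properties whenever $e^2\in[0.2,0.21]$. For each population in the family, some uniformly good policy has $R(T)=o(\log T)$. Every uniformly good policy has $\limsup R(T)/\log T>0$ on some population in the family.*

## 6 Related work

CAMABs are due to Zennaro et al. (2024). Dyer et al. (2025) bound the regret of transfer in the opposite direction, from the abstract model to the base model.

For offline data with a known bias bound, Cheung and Lyu (2024) obtain order-optimal instance-dependent regret, and Prevost et al. (2025) obtain the exact Gaussian constant. The closest work is Prevost et al. (2026), who allow an unknown adaptive source policy and extend their upper bound to several sources. Their lower bound concerns one source per arm and matches when the source counts concentrate. Theorem 5.1 allows the number of sources to grow at any rate and needs no such concentration. Their algorithm, unlike ours, is anytime and covers all laws on $[0,1]$. Our index and change of measure follow Burnetas and Katehakis (1996) and Cappé et al. (2013).

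Kaufmann et al. (2018) aggregate arms to bound the smallest of several means. Tian et al. (2017) and Brennan et al. (2020) infer properties of a population from few observations per member, and Lee and Valiant (2019) study adaptive sampling of coins. Chakraborty and Maity (2026) study the cost of adaptation in estimation with many sources. Han and Niles-Weed (2024) compare shuffled and independent mixtures.

Our validity proof combines the successor lists of Diaconis and Freedman (1980), the averaging argument of Hoeffding (1963), and mixture likelihood ratios as in Wasserman et al. (2020). The moment-space arguments are classical (Karlin and Studden, 1966).

## 7 Conclusion

We have shown that: (i) a whole fibre, of any size and adaptively sampled, yields a valid and first-order optimal confidence set; (ii) TPop has optimal regret for binary rewards, and for regular fibres on larger domains; (iii) with three reward values, no policy is optimal for all populations and base agents.

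The bound $e$ and the horizon must be known, and we do not determine the optimal constant at the countably many exceptional values of $e$. We have not optimised the penalties, and we make no claim of computational efficiency.

## A Proofs

Let $\mathrm{Mix}$ be the law of an i.i.d. sequence whose common law is drawn uniformly from the simplex on at most $d$ symbols. It makes all count vectors of a given length equally likely. A word $x$ of length $t$ with empirical law $\hat P$ therefore satisfies
$$\mathrm{Mix}(x)/P^{\otimes t}(x)\ge(t+1)^{-d}\exp\big(t\,\mathrm{KL}(\hat P,P)\big).\tag{2}$$

### A.1 Proof of Theorem 4.2

Condition on the agent's randomness and on the labels and reward sequences of the other fibres. Let $B=B_e(Q_i)$ and $m=m_i$. Let $\bar G\in\mathcal P(B)$ be the empirical distribution of the $m$ laws in the fibre. Give each action in advance a row of i.i.d. rewards, of length $r$ plus the budget. The rows form a *table*.

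**A good event.** For $|s|<r$, let $V_s$ be the number of rows passing through state $s$. It is a sum of independent indicators, with mean $\lambda_s$ say. Hence $\mathbb E\exp(V_s)\le\exp(2\lambda_s)$ and $\mathbb E\exp(-V_s)\le\exp(-\lambda_s/2)$.

Put $x=(d+1)r$ and $v_s=(\lambda_s/2-x)_+$, so that $2\lambda_s+x\le4v_s+5x$. Let $\mathcal E_k$ be the event that $v_s\le V_s\le4v_s+5x$ for all $|s|<k$. There are at most $k^d$ such states, so Markov's inequality gives
$$\mathbb P(\mathcal E_r^c)\le2r^d\exp(-x)\le2\exp(-r)\le\delta/2.$$

Fix $k\le r$. Call the first $k$ entries of a row its head and the rest its tail. We claim that
$$\mathbb E\big[\exp(\mathrm{Head}_k(B))\,1_{\mathcal E_k}\big]\le(r+1)^{4dk^d}.\tag{3}$$
We prove this even when, before shuffling, each tail has an arbitrary law and is independent of its head and of the other rows.

**Removing adaptivity.** After the agent stops, reveal the remaining head entries in a fixed order. For $|s|<k$, let *stack* $s$ list, in order, the $V_s$ rewards revealed from state $s$. For $|s|=k$, list the tails of the actions reaching $s$, in order of arrival. These lists determine the table: replay the agent, serving each action from the list of its current state.

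Now permute the entries within each stack and replay. No list runs out, because its length equals the number of entries leading to its state, or $m$ at the root. All entries are used, because $m$ actions cross each level. We obtain a table with the same multiset of pairs (head counts, tail). The probability of a table depends only on this multiset, since heads are i.i.d. within rows and labels are shuffled. Thus, given their count vectors, the stacks are independent and uniformly ordered.

**Thinning.** Fix a possible value $u=(u_s)_{|s|<k}$ of the counts in Definition 4.1, and put $\Phi(u)=\sum_s|u_s|\mathrm{KL}(\hat u_s,\bar G_s)$. Let $A_u$ be the event that each stack $s$ begins with $|u_s|$ entries having counts $u_s$. Let $\omega_s=\hat u_s/\bar G_s$, or $\omega_s=1$ if $u_s=0$.

Keep each entry of stack $s$ independently with probability $\theta_s$, and let $W$ be the product of $\omega_s(y)$ over kept entries $y$. Given the table, the mean of $W$ is the product over rows of
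$$\phi=\prod_{t<k}\big(1-\theta_{s_t}+\theta_{s_t}\omega_{s_t}(y_{t+1})\big),$$
where $s_t$ and $y_t$ are the states and rewards of the row. The head of a uniformly chosen row has transitions $\bar G_s$, under which each factor has conditional mean one. Independence of the unshuffled rows and the AM–GM inequality give $\mathbb EW\le1$.

If the kept counts are $u$, then $W=\exp\Phi(u)$. Given the stack counts, uniform subsets and initial segments of the same sizes have the same joint distribution of counts. Therefore
$$\exp(\Phi(u))\;\mathbb E\Big[1_{A_u}\prod_s\binom{V_s}{|u_s|}\theta_s^{|u_s|}(1-\theta_s)^{V_s-|u_s|}\Big]\le1.$$

Average each $\theta_s$ over $[0,b_s]$, where $b_s=\min\{1,2(r+1)/(v_s+2)\}$. On $A_u\cap\mathcal E_k$, the factor for $s$ has average
$$\frac{\mathbb P\big(\mathrm{Beta}(|u_s|+1,V_s-|u_s|+1)\le b_s\big)}{b_s(V_s+1)}\ge\frac1{2b_s(V_s+1)}\ge\frac1{12x(r+1)}\ge(r+1)^{-d-4}.$$
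The first inequality is Markov's, and the last uses $r,d\ge2$. Hence $\exp(\Phi(u))\,\mathbb P(A_u\cap\mathcal E_k)\le(r+1)^{(d+4)k^d}$.

When the observed counts are $u$, the event $A_u$ holds and $\mathrm{Head}_k(B)\le\Phi(u)$. Summing over at most $(r+1)^{dk^d}$ values of $u$ proves (3).

**Adding the tails.** Independently for each row, with probability $1/(k+1)$, replace its tail by a draw from $\mathrm{Mix}$. Given the labelling and the heads, the likelihood ratio of the log under the new and old laws is
$$\prod_{a:n_a>k}\frac{k+\mathrm{Mix}(x_a)/P_a^{\otimes t_a}(x_a)}{k+1},$$
where $x_a$ is the observed part of the tail. By (2) and $k/(k+1)\ge\exp(-1/k)$, this is at least $\exp\mathrm{Tail}_k(B)$. Applying (3) under the new law shows that (3) also holds for $\mathrm{Head}_k+\mathrm{Tail}_k$ under the old one. Consequently
$$\mathbb E\big[\exp(Z_i^e(Q_i))1_{\mathcal E_r}\big]\le1+2\sum_{k\le r}(r+1)^{-dk^d}\le\tfrac32.$$
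The event $\mathcal E_r^c$ contributes at most $1/2$ to the truncated expectation. ∎

### A.2 Approximating the evidence by likelihood ratios

In the population model, write $G=G_i$ and let $c_a$ be the final state of action $a$. The agent's action probabilities cancel from likelihood ratios. The log-likelihood ratio of $G$ against a population $H$ is thus
$$\Lambda(H)=\sum_{a\in F_i}\log\frac{G[c_a]}{H[c_a]}.$$

**Lemma A.1.** *Let fibre $i$ be regular, $0\le e'<e''$ and $\varepsilon>0$. Let $\mathcal Q$ be a compact set of abstract laws and $f:\mathcal Q\to\mathbb R$ be l.s.c. There are finitely many pairs $(Q^l,H^l)$, independent of $T$, with $Q^l\in\mathcal Q$ and $H^l\in\mathcal P(B_{e''}(Q^l))$, for which the following holds w.h.p. For every $Q\in\mathcal Q$ with $Z_i^{e'}(Q)\le L$, some $l$ satisfies*
$$f(Q^l)\le f(Q)+\varepsilon,\qquad\Lambda(H^l)\le Z_i^{e'}(Q)+\varepsilon L.$$

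*Proof.* Write $Z=Z_i^{e'}$, and consider only states with $G[s]>0$. Given the past log, a reward sampled from state $s$ has law $G_s$. These rewards can therefore be realised as an initial segment of an i.i.d. sequence, to which the strong law applies.

Let $M_s$ be their number and $\nu^T=(M_s/L)_s$. This vector lies in the compact set
$$\mathcal V=\Big\{\nu\in\prod_s[0,\infty]:\ \nu_s\le\sum_{y:s_y>0}\nu_{s-1_y}\text{ for }s\ne0\Big\}.$$

**Step 1: a lower bound on the head.** For $k\le\infty$, let
$$J_k(Q,\nu)=\min_{H\in\mathcal P(B_{e'}(Q))}\sum_{|s|<k}\nu_s\,\mathrm{KL}(G_s,H_s),$$
again omitting terms with $H[s]=0$. The summands are nonnegative and l.s.c. in all their arguments. By compactness, $J_k\uparrow J_\infty$, and for finite $k$ the minimum is l.s.c. in $(Q,\nu,(G_s)_s)$.

If $\nu_s>0$ and $\nu^T$ is near $\nu$, then $M_s$ is at least a constant multiple of $L$, so $\hat u_s$ is w.h.p. near $G_s$. Also $|u_s|/L$ is near $\nu_s$ in $[0,\infty]$, because $r/L\to\infty$. Dropping the states with $\nu_s=0$, we conclude the following. For finite $k$ and $v<J_k(Q,\nu)$, there is a neighbourhood $\mathcal O$ of $(Q,\nu)$ such that, w.h.p.,
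$$\mathrm{Head}_k(B_{e'}(\tilde Q))\ge vL\quad\text{whenever }(\tilde Q,\nu^T)\in\mathcal O.\tag{4}$$

**Step 2: localisation.** Fix $(Q,\nu)\in\mathcal Q\times\mathcal V$. By compactness, it suffices to find a neighbourhood $\mathcal O$ on which $f\ge f(Q)-\varepsilon$, and one $H'\in\mathcal P(B_{e''}(Q))$, such that w.h.p.
$$(\tilde Q,\nu^T)\in\mathcal O\ \text{ and }\ Z(\tilde Q)\le L\quad\Longrightarrow\quad\Lambda(H')\le Z(\tilde Q)+\varepsilon L.\tag{5}$$
Below, statements about the log hold w.h.p. for all $\tilde Q$ satisfying this premise. We shrink $\mathcal O$ finitely many times, and evaluate Head, Tail and $g_a$ at $B_{e'}(\tilde Q)$.

Let $J=J_\infty(Q,\nu)$. If $J>1$, then (4) rules out the premise, since the penalty at a fixed depth is $O(\log L)$. Otherwise let $H$ attain $J$. Induction on $|s|$, using the inequalities defining $\mathcal V$, gives
$$\nu_s>0\Rightarrow H[s]>0,\ G_s\ll H_s;\qquad\nu_s=\infty\Rightarrow H[s]=G[s],\ H_s=G_s.\tag{6}$$

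We show that either (5) is immediate, or there is a finite $j$ with these properties:

- **(i)** $\sum_{|s|=j}\nu_s<\infty$, and $H[s]=G[s]$ for $|s|\le j$.
- **(ii)** For each finite measure $G^\circ$ on $B_{e''}(Q)$, there are $c>0$ and $H^\circ\in\mathcal P(B_{e''}(Q))$ with $H^\circ\ge cG^\circ$ and $H^\circ[s]=G[s]$ for $|s|\le j$.

If $\nu_0<\infty$, take $j=0$. Suppose then that $\nu_0=\infty$.

Under (R2), a small neighbourhood is never visited, so (5) holds.

Under (R3), put $n=\infty$ in the second alternative. For fixed $|s|<n$ and large $T$, $M_s$ is binomial with $M_0$ trials and a fixed positive success probability. If $\nu_s<\infty$ for such a state, a small neighbourhood is w.h.p. not visited. Otherwise (6) gives $\Lambda(H)=0$.

Under (R1), identify laws with points $p\in[0,1]$. Let $j\le\infty$ be the first level at which $\sum_{|s|=j}\nu_s$ is finite. By (6), each level up to $j$ contains a state with $H[s]=G[s]$. The polynomial $p^{s_1}(1-p)^{s_0}$ has degree exactly $|s|$, so $H$ and $G$ share their moments up to order $j$. If $j=\infty$, then $\Lambda(H)=0$. If $G$ is supported in $B_{e'}(Q)$, take $H'=G$.

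In the remaining case (i) holds. We claim that the common vector of the first $j$ moments is interior to the convex set of moment vectors of $\mathcal P(B_{e''}(Q))$. If not, a supporting hyperplane gives a nonzero polynomial $\varphi$ of degree at most $j$, nonnegative on the interval $B_{e''}(Q)$, with $\int\varphi\,dH=0$. So $H$ is supported on zeros of $\varphi$. Its support points in $(0,1)$ are interior to that interval, and are therefore multiple zeros.

Let $\psi$ be the product of $(p-z)^2$ over these points $z$, times $p$ if $H$ charges $0$, and times $1-p$ if $H$ charges $1$. Then $\deg\psi\le j$ and $\psi\ge0$ on $[0,1]$. Hence $\int\psi\,dG=\int\psi\,dH=0$, and $G$ is supported in $B_{e'}(Q)$, a contradiction. Interiority lets us subtract a small multiple of the moments of $G^\circ$ and represent the remainder, which proves (ii).

**Step 3: outliers are sampled little.** Call $a$ *deep* if $n_a>j$. By (i), we can choose $\mathcal O$ so that at most $CL$ actions are deep. Give every action an infinite row, and let $\gamma=\min_{|s|=j}G[s]>0$. Every nonnegative integrable function $\xi$ of an action's law and row satisfies, w.h.p.,
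$$\sum_{a\text{ deep}}\xi_a\le2C\gamma^{-1}\,\mathbb E[\xi]\,L.\tag{7}$$
Indeed, fix a word of length $j$, and order the deep actions beginning with it by the time of their $(j+1)$-th sample. Their laws and rows form an initial segment of an i.i.d. sequence from the conditional distribution given that word. Apply the law of large numbers to its first $\lceil CL\rceil$ terms, and sum over words.

Let $B_1=B_{(e'+e'')/2}(Q)$ and $I=I_{B_1}$. Shrink $\mathcal O$ so that $B_{e'}(\tilde Q)\subseteq B_1$. The convex set $B_1$ contains a law of full support, so $I$ is also the infimum over its members of full support. Thus $I$ is finite and upper semicontinuous. It is also l.s.c., and hence continuous.

Call $a$ an *outlier* if $P_a\notin B_{e''}(Q)$. There is $\iota>0$ such that $I(P_a)\ge\iota$ for all outliers. For $\rho>0$ and the empirical laws $\hat P_t$ of an i.i.d. sequence from $P$, the variable
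$$\zeta=\sup_{t\ge1}\big(t|I(\hat P_t)-I(P)|+d\log(t+1)-\rho t\big)_+$$
has an exponential tail, uniformly in $P$, by uniform continuity and Hoeffding's inequality. Applying this to the rewards after depth $k$ gives
$$g_a\ge t_a(I(P_a)-\rho)-\log k-\zeta_a.\tag{8}$$
Take $k=j+1$ and $\rho=\iota/2$. The premise of (5) implies $\mathrm{Tail}_{j+1}\le2L$. With (7) and (8), this yields a constant $C'$ such that
$$\sum_{a\text{ deep outlier}}n_a\le C'L.\tag{9}$$

**Step 4: the alternative population.** Now let $\rho\in(0,1/2)$ be small. Constants in $O(\rho)$ will not depend on $\rho$ or $k$. By compactness and continuity, there is a finite set $\mathcal N\subset B_1$ of full-support laws with $\min_{P'\in\mathcal N}\mathrm{KL}(P,P')\le I(P)+\rho$ for all $P$.

Let $G^\circ$ be the restriction of $G$ to $B_{e''}(Q)$, plus a unit mass at each point of $\mathcal N$. Take $H^\circ$ and $c$ from (ii), and set
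$$H'=(1-\rho)H+\rho H^\circ.$$
For a row with states $s_n$, put $\ell_n=\log(G[s_n]/H'[s_n])$. It is finite, it vanishes for $n\le j$, and $\Lambda(H')=\sum_a\ell_{a,n_a}$.

**Step 5: early samples.** For each fixed $k>j$, we can arrange that
$$\sum_a\ell_{a,n_a\wedge k}\le(J+O(\rho))L.\tag{10}$$
Let $S$ be the sum of $\log(G_s(y)/H_s(y))$ over logged rewards $y$ from states with $|s|<k$ and $\nu_s>0$. By (6), the terms are bounded, and they vanish when $\nu_s=\infty$. For small $\mathcal O$, the strong law gives $S\le(J+\rho)L$.

Consider an action whose first $n_a\wedge k$ samples all come from such states. Its contribution to $S$ telescopes to $\log(G[s]/H[s])$, with $s=s_{n_a\wedge k}$. If the action is not deep, both this and $\ell_{n_a}$ are zero. If it is deep, $H'\ge(1-\rho)H$ shows that $\ell_{n_a\wedge k}$ exceeds this contribution by at most $2\rho$.

Every other action contributes a bounded amount to $S$ and to the left side of (10). There are at most $\sum_{|s|<k,\,\nu_s=0}M_s$ of them, an arbitrarily small multiple of $L$ for small $\mathcal O$. This proves (10).

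**Step 6: late samples.** There are nonnegative functions $\xi^k$ of an action's law and row, with $\mathbb E\xi^k\to0$ as $k\to\infty$, such that for $n_a>k$,
$$\ell_{a,n_a}-\ell_{a,k}\le\xi_a^k+1\{a\text{ outlier}\}\big(g_a+3\rho n_a+(\max I+2)k\big).\tag{11}$$
First, $\exp(-\ell_n)$ is a nonnegative supermartingale under $G$. It converges, and $\sup_n(-\ell_n)$ has an exponential tail by Ville's inequality.

For non-outliers, take $\xi^k=\sup_{n\ge k}(\ell_n-\ell_k)$. If they have positive probability, let $G^{\rm in}$ be $G$ conditioned on $B_{e''}(Q)$. Under $G^{\rm in}$, the ratio $G[s_n]/G^{\rm in}[s_n]$ is a nonnegative supermartingale. Since $H'$ dominates a multiple of $G^{\rm in}$, $\sup_n\ell_n$ also has an exponential tail on non-outliers. There $\ell_n$ converges to a finite limit, and dominated convergence applies.

For outliers, bound $G[s_n]$ by the maximum likelihood and use the atoms of $H'$ on $\mathcal N$:
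$$\ell_n\le\log(1/c)+n\big(I(\hat P_n)+\rho\big)\le\log(1/c)+n\big(I(P_a)+2\rho\big)+\zeta'_a.$$
Here $\zeta'_a$ is the variable $\zeta$ for the whole row. Combining this with (8) gives (11) with
$$\xi_a^k=\big(\log(1/c)+\zeta_a+\zeta'_a+\sup_n(-\ell_{a,n})-k\big)_+.$$
Its mean tends to zero, because the exponential tail bounds are uniform in $k$.

**Step 7: choosing the depth.** Take $k_0>\max\{j,1/\rho\}$ such that $J_k(Q,\nu)>J-\rho$ and $\mathbb E\xi^k\le\rho$ for all $k\ge k_0$. Impose (4), (7) and (10) at the first $\lceil1/\rho\rceil$ of the depths $k_0,2k_0,4k_0,\dots$.

Let $h_k$ count the outliers with $n_a>k$. By (9), the sum of $kh_k$ over these depths is at most $2C'L$, so one of them has $kh_k\le2C'\rho L$. At that depth, summing (11) and adding (10) gives
$$\Lambda(H')\le\mathrm{Head}_k+\sum_{a:n_a>k}(g_a)_++O(\rho)L\le\mathrm{Head}_k+\mathrm{Tail}_k+O(\rho)L.$$
The last step uses $CL/k\le C\rho L$. The penalties at these finitely many depths are $o(L)$, so (5) follows for small $\rho$. ∎

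### A.3 Proof of Theorem 4.3

Apply Lemma A.1 with $\mathcal Q=\{Q\}$, $f=0$, $e''=e$ and accuracy $\varepsilon/2$. Up to vanishing probability, the event in the theorem implies that $Q\notin C_T$ and $\Lambda(H^l)\le(1-\varepsilon/2)L$ for some $l$. Changing measure to $H^l$ bounds each of these finitely many probabilities by $T^{1-\varepsilon/2}O(1/T)$. ∎

### A.4 Proof of Theorem 5.1

**Part (a).** Let $*$ be an optimal action. Given the log, (2) and Ville's inequality show that $Q_*$ ever violates the constraint in its index with probability at most $\min\{1,\exp(Z_*^e(Q_*))/T\}$. By Theorem 4.2, $U_*\ge\mu^*$ in all rounds, except with probability $2/T$.

Let $\mu(Q)\ge\mu^*$, so that $\mathrm{KL}(Q_i,Q)\ge2\Delta_i^2$. If $\hat Q\ge(1-\rho)Q_i$ coordinatewise, then
$$\mathrm{KL}(\hat Q,Q)\ge(1-\rho)\mathrm{KL}(Q_i,Q)+(1-\rho)\mathrm{Ent}(Q_i)-\mathrm{Ent}(\hat Q),$$
where $\mathrm{Ent}$ is entropy. Take $\rho$ small. For large $n$ and $\hat Q_{i,n}$ in a fixed neighbourhood of $Q_i$, all such $Q$ then satisfy
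$$n\,\mathrm{KL}(\hat Q_{i,n},Q)-d\log(n+1)\ge n\,\mathrm{KL}(Q_i,Q)/(1+\varepsilon).$$
By Hoeffding's inequality, this holds for all $n>n_0$, where $\mathbb En_0$ is bounded in terms of $\varepsilon,d,Q_i,\Delta_i$.

Once $n>\max\{n_0,(1+\varepsilon)\Psi_i^e\}$, no such $Q$ is feasible. The feasible set is compact, so $U_i<\mu^*$. Hence $\mathbb EN_i\le(1+\varepsilon)\mathbb E\Psi_i^e+\mathbb En_0+3$.

**Part (b).** Fix $Q'$ with $\mu(Q')>\mu^*$ and $\mathrm{KL}(Q_i,Q')<\infty$, and fix $H\in\mathcal P(B_e(Q'))$. We first show that, w.h.p.,
$$N_i>T/2\quad\text{or}\quad N_i\big(\mathrm{KL}(Q_i,Q')+\varepsilon\big)+\Lambda(H)\ge(1-\varepsilon)L.\tag{12}$$
Let $\mathbb P'$ replace $(Q_i,G_i)$ by $(Q',H)$. Action $i$ is then uniquely optimal, so uniform goodness gives $\mathbb P'(N_i\le T/2)\le T^{-1+o(1)}$. Let $S_n$ be the log-likelihood ratio of the first $n$ abstract rewards of $i$. Then
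$$\mathbb P\big(N_i\le T/2,\ \Lambda(H)+S_{N_i}\le(1-\varepsilon/2)L\big)\le T^{1-\varepsilon/2}\,\mathbb P'(N_i\le T/2)\to0.$$
By the strong law, w.h.p. $S_n\le n(\mathrm{KL}(Q_i,Q')+\varepsilon)+\varepsilon L/2$ for all $n$. This proves (12). The argument does not require $G_i$ to be supported in $B_e(Q_i)$.

Apply Lemma A.1 with $e''\in(e',e)$, $f=\mathrm{KL}(Q_i,\cdot)$ and $\mathcal Q=\{Q:\mu(Q)\ge\mu^*,\ f(Q)\le1/\varepsilon\}$. Mix each $Q^l$ with a point mass at $\max\mathcal Y'$, of weight $t>0$. The mean then exceeds $\mu^*$, the law moves by at most $\sqrt t$ in $W_2$, and $f$ increases by at most $-\log(1-t)$. For small $t$, (12) applies to the mixed law and $H^l$. So, w.h.p., either $N_i>T/2$ or
$$N_i\,(f(Q)+3\varepsilon)\ge L-Z_i^{e'}(Q)-2\varepsilon L\quad\text{for all }Q\in\mathcal Q.$$
Laws outside $\mathcal Q$ contribute at most $\varepsilon L$ to the supremum defining $\Psi_i^{e'}$, and $f\ge2\Delta_i^2$ on $\mathcal Q$. In both cases $N_i\ge\Psi_i^{e'}-O(\varepsilon)L$ for large $T$. Rescaling $\varepsilon$ completes the proof. ∎

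### A.5 Proof of Proposition 5.3 and Corollary 5.4

Here $\nu^T$ converges in probability to a vector $\nu$. For $|s|<n$, its entry $\nu_s$ is $\kappa$ times the probability of passing through $s$. With radius $e$ in Step 1 of Lemma A.1, the chain rule gives $J_n(Q,\nu)=\kappa D_n(Q)$.

By (4) and semicontinuity, each $Q$ with $\mu(Q)\ge\mu^*$ has a neighbourhood on which, w.h.p.,
$$Z_i^e\ge\big(\min\{1,\kappa D_n(Q)\}-\varepsilon\big)L,\qquad\frac1{\mathrm{KL}(Q_i,\cdot)}\le\frac1{\mathrm{KL}(Q_i,Q)}+\varepsilon.$$
A finite subcover and Theorem 5.1(a) give the upper bound.

For the lower bound, take $Q$ with $\mu(Q)>\mu^*$, $\kappa D_n(Q)<1$ and $\mathrm{KL}(Q_i,Q)<\infty$, and let $H$ attain $D_n(Q)$. If $\kappa<\infty$, then $\Lambda(H)/L\to\kappa D_n(Q)$ in probability. If $\kappa=\infty$, then $D_n(Q)=0$ and $\Lambda(H)=0$. Now apply (12).

For the corollary, it suffices to show that $q\ge\mu_i$ has $D_n(q)=0$ exactly when $q\le x_h+\eta$. The equality $D_n(q)=0$ means that some population on $B_e(q)$ shares the first $2h-1$ moments of $G_i$.

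Gauss quadrature provides a probability measure with these moments, supported on the zeros of the orthogonal polynomial. The zeros lie in the convex hull of the support of $G_i$, and hence in $[x_h,\mu_i+\eta]$. This proves sufficiency.

Conversely, write the polynomial as $(p-x_h)\psi(p)$. Any $H$ with the same moments satisfies $\int(p-x_h)\psi^2\,dH=0$, by orthogonality, and $\int\psi^2\,dH>0$. It therefore charges $[0,x_h]$, which forces $q-\eta\le x_h$. ∎

### A.6 Proof of Proposition 5.6

**Construction.** Let $\mathcal Y=\{0,1,\star\}$, with $\alpha(1)=1$ and $\alpha(0)=\alpha(\star)=0$. Write $p=P(1)$ and $z=P(\star)$, so that $B_e(q)=\{P:|p-q|\le\eta\}$. The abstract means are $\mu_1=0.4$ and $\mu_2=0.3$. Only $F_2$ is sampled.

For $l\ge1$, put $z_l=0.4\,l/(l+1)$. Choose weights $w_l>0$ and integers $k_l$ inductively. First take $w_l\le2^{-l-4}w_jz_j^{k_j}$ for all $j<l$. Then take $k_l$ so large that $\sum_{j<l}w_jz_j^{k_l}\le2^{-l-3}w_lz_l^{k_l}$. Finally, normalise the weights.

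For $b\in\{0,1\}^{\mathbb N}$, the population $G^b$ selects component $l$ with probability $w_l$ and sets $z=z_l$. It sets $p=0.3$ if $b_l=0$, and draws $p$ uniformly from $\{0.1,0.5\}$ if $b_l=1$. An action whose first $k_l$ rewards are $\star$ has posterior probability at least $1-2^{-l-2}$ of belonging to component $l$. The family consists of the $G^b$ for which $b$ has density $1/2$.

The agent runs stages $l=1,\dots,T$. In stage $l$ it tries fresh actions, discarding each at its first reward other than $\star$, until one gives $k_l$ stars. It samples this action twice more, and the stage ends. We call these two rewards the *pair* of stage $l$. Choose $m_2$ so large that all stages finish w.h.p. The probability of finishing does not depend on $b$.

**A policy tuned to $b$.** Let $Y_l,Y'_l$ be the abstracted rewards of the pair, and put $X_l(q)=(Y_l-q)(Y'_l-q)$. With $\lambda=0.005$, define
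$$Z^b(q)=\Big(\sum_{l:\,b_l=1}\big[\lambda(X_l(q)-\eta^2)-\lambda^2/2\big]\Big)_+,$$
summing over completed stages. For any base model in $B_e(q)$, the variable $X_l(q)\in[-1,1]$ has conditional mean $(p-q)^2\le\eta^2$. Hoeffding's lemma gives $\mathbb E\exp Z^b(q)\le2$. The proof of Theorem 5.1(a) therefore applies to Algorithm 1 with evidence $0$ for action 1 and $Z^b$ for action 2, so this policy is uniformly good.

Under $G^b$, along the stages with $b_l=1$, the mean of $X_l(q)$ tends to $0.04+(q-0.3)^2$. This is at least $0.05$ for $q\ge0.4$, whereas $\eta^2+\lambda/2\le0.0466$. Apply the law of large numbers to the coefficients of these quadratics. W.h.p., $Z^b(q)$ is of order $T$ uniformly in $q\ge0.4$, so the regret is $o(L)$.

**No policy serves every $b$.** Let $H$ have the same $w_l$ and $z_l$, but in every component let $p\in\{0.22,0.55\}$ have mean $0.3$. Its variance is $0.02$, and $H\in\mathcal P(B_e(0.41))$.

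Apart from the pairs, the log has the same law under $H$ and every $G^b$. Given that part of the log, the pairs are independent. In either model, replacing the pair of each stage $l$ by one drawn from component $l$ changes the law by at most $\sum_l2^{-l-2}=1/4$ in total variation.

Now draw the $b_l$ as independent fair bits. After the replacement the two models coincide, because the law of a pair depends only on $z_l$ and the first two moments of $p$. The original laws are therefore within $1/2$ in total variation.

If the log comes from $H$ and $\mu_2=0.3$, then (12), with $Q'=0.41$ and $\Lambda(H)=0$, gives a constant $c>0$ such that every uniformly good policy has $N_2\ge cL$ w.h.p. Hence $\mathbb E_b\,\mathbb P_{G^b}(N_2\ge cL)\ge1/2-o(1)$. By the reverse Fatou lemma, $\limsup_T\mathbb P_{G^b}(N_2\ge cL)>0$ for a set of $b$ of positive probability. Almost every $b$ has density $1/2$, so this set meets the family. ∎
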